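\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Event}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Part}{\mathcal{P}}

\title{Optimal constants for corners of a jointly exchangeable random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be an $n\times n$ jointly exchangeable random matrix with zero diagonal,
and let $T$ be its $k\times\ell$ top right corner. We prove that if
$n\geq C(k+\ell)$, where $C$ is a universal constant, then
$$\Prob\{\|M\|\geq\tau\}\leq\frac{n(n-1)}{k\ell}\,
\Prob\Bigl\{\|T\|\geq\frac{\sqrt{k\ell}}{n-1}\,\tau\Bigr\},\qquad\tau>0.$$
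Each of the two constants is optimal, whatever value is allowed for the other.
For $k=\ell=\lfloor n/2\rfloor$, the case treated by Tikhomirov and Youssef, this
inequality fails for large $n$. There we determine the best constant in their
theorem for every $n\geq8$. The main tool is an inequality of
Manickam--Mikl\'os--Singhi type for off-diagonal blocks.
\end{abstract}

\section{Introduction}

For a real $n\times n$ random matrix $M$ and a permutation $\sigma$ of
$[n]=\{1,\dots,n\}$, write $\sigma(M)=(M_{\sigma(i)\sigma(j)})_{i,j\leq n}$.
One calls $M$ \emph{jointly exchangeable} if none of these relabellings changes
its law; see \cite[Chapter~7]{kallenberg} for the general theory. Throughout,
$\sigma$ will be a uniform random permutation independent of $M$, so that
$\sigma(M)$ is jointly exchangeable whatever $M$ is.

Motivated by the spectral gap of random regular graphs \cite{TY2}, Tikhomirov and
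Youssef \cite[Theorem~1.1]{TY} proved the following statement with an unspecified
universal constant $c\in(0,1)$. Let $n\geq8$, let $M$ have zero diagonal, and let
$T$ be the $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ top right corner of
$\sigma(M)$. Then every event $\Event$ with $\Prob(\Event\,|\,M)\geq1-c$ satisfies
\begin{equation}\label{eq: TY}
\Prob\{\|M\|\geq\tau\}\leq\frac1c\,
\Prob\{\|T\|\geq c\tau\mbox{ and }\Event\},\qquad\tau>0.
\end{equation}
This is a decoupling inequality. Earlier results of this kind include the random
partition argument of Bourgain and Tzafriri \cite{BT}, the tail inequalities of
de la Pe\~na and Montgomery-Smith \cite{PMS}, and the explicit tail decoupling
for random principal submatrices of Chr\'etien and Darses \cite{CD}.
Here we are interested in the exact constants.

Consider an inequality $\Prob\{\|M\|\geq\tau\}\leq K\,\Prob\{\|T\|\geq t\tau\}$,
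where $T$ is now the $k\times\ell$ top right corner of $\sigma(M)$ and
$k+\ell\leq n$. We call $K$ the \emph{prefactor} and $t>0$ the \emph{threshold}.
Put
$$\pi:=\frac{k\ell}{n(n-1)},\qquad\theta:=\frac{\sqrt{k\ell}}{n-1}.$$
If $M$ has a single non-zero entry, then $T\neq0$ with probability $\pi$. Hence
$K\geq1/\pi$, however small $t$ is. If all off-diagonal entries of $M$ equal $1$,
then $\|T\|=\theta\|M\|$ surely. Hence $t\leq\theta$, however large $K$ is.
These obstructions come from very different matrices. Our main result says that,
for corners up to a fixed proportion of $n$, both bounds are attained at once.

\begin{theorem}\label{th: main}
There is a universal constant $C_{\ref{th: main}}$ for which the following is
true. Let $k,\ell\geq1$ and $n\geq C_{\ref{th: main}}(k+\ell)$. Let $M$ be an
$n\times n$ random matrix with zero diagonal, and let $T$ be the $k\times\ell$
top right corner of $\sigma(M)$. If $0\leq\varepsilon<\pi$ and
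$\Prob(\Event\,|\,M)\geq1-\varepsilon$ almost surely, then
$$\Prob\{\|M\|\geq\tau\}\leq\frac1{\pi-\varepsilon}\,
\Prob\{\|T\|\geq\theta\tau\mbox{ and }\Event\},\qquad\tau>0.$$
The threshold cannot be increased for any prefactor, and the prefactor cannot be
decreased for any positive threshold.
\end{theorem}

We have not computed $C_{\ref{th: main}}$. Taking $k$ and $\ell$ to be small
multiples of $n$ recovers \eqref{eq: TY} for large $n$, since our corner is then
a submatrix of the one in \cite{TY}. The choice $\varepsilon=0$ gives

\begin{cor}
Let $n\geq C_{\ref{th: main}}(k+\ell)$, and let $T$ be the $k\times\ell$ top right
corner of an $n\times n$ jointly exchangeable matrix $M$ with zero diagonal. Then
$\Prob\{\|M\|\geq\tau\}\leq\pi^{-1}\Prob\{\|T\|\geq\theta\tau\}$ for all $\tau>0$.
\end{cor}

We derive Theorem~\ref{th: main} from a scalar inequality. A
\emph{$(k,\ell)$-pair} is an ordered pair $(I,J)$ of disjoint subsets of $[n]$
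with $|I|=k$ and $|J|=\ell$. A \emph{random} pair is always a uniformly
distributed one. For a matrix $a$, set $a(I,J):=\sum_{i\in I,\,j\in J}a_{ij}$.

\begin{theorem}\label{th: blocks}
Let $n\geq C_{\ref{th: main}}(k+\ell)$, and let $a$ be a non-random $n\times n$
matrix with zero diagonal whose entries have a non-negative sum. For a random
$(k,\ell)$-pair $(I,J)$ we have
$$\Prob\{a(I,J)\geq0\}\geq\pi.$$
Equality holds if and only if $\{a(I,J)\geq0\}=\{u\in I,\ v\in J\}$ for some
$u\neq v$.
\end{theorem}

Manickam, Mikl\'os and Singhi \cite{MM,MS} conjectured that, given $n\geq4k$
numbers with non-negative sum, a random $k$-subset has non-negative sum with
probability at least $k/n$. This was proved for $n\geq33k^2$ in \cite{AHS}, for
$n\geq10^{46}k$ by Pokrovskiy \cite{pokrovskiy}, and in full in the recent
preprints \cite{FC,MMS2,MMS3}; see also \cite{liu}. Huang and Sudakov \cite{HS}
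obtained a version in which the weights sit on subsets, for $n$ larger than a
power of the sample size. If $I$ and $J$ were independent, two applications of the
one-dimensional result would give the analogue of Theorem~\ref{th: blocks}.
For disjoint sets this argument breaks down, because the conditional mean of
$a(I,J)$ given $I$ is quadratic in the indicator of $I$. Our proof does not use
the one-dimensional result.

We now return to the corner considered in \cite{TY}. There the optimal prefactor
and the optimal threshold can be reached separately (the threshold up to a factor
$1-1/n$ when $n$ is odd), but for large $n$ not together.

\begin{theorem}\label{th: half}
Let $n\geq8$, $m:=\lfloor n/2\rfloor$ and $\pi_n:=\frac{m^2}{n(n-1)}$. Let $M$ be a
non-random $n\times n$ matrix with zero diagonal, and denote by $T_{k,\ell}$ the
$k\times\ell$ top right corner of $\sigma(M)$. Below, $c>0$ is a universal
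constant.
\begin{enumerate}
\item[(i)] We have $\Prob\{\|T_{m,m}\|\geq\pi_n\|M\|\}\geq\pi_n$. Moreover,
$\Prob\{\|T_{k,\ell}\|\geq\frac29\theta\|M\|\}\geq\pi$ for all $k,\ell\leq m$.
\item[(ii)] If $n$ is even, then $\Prob\{\|T_{m,m}\|\geq\frac m{n-1}\|M\|\}\geq c$.
If $n$ is odd, the same holds with $\frac mn$ in place of $\frac m{n-1}$.
\item[(iii)] For a suitable sequence of symmetric matrices $M=M_n$,
$$\limsup_{n\to\infty}
\Prob\bigl\{\|T_{m,m}\|\geq(\tfrac12-c)\|M_n\|\bigr\}\leq\frac7{32}<\frac14
=\lim_{n\to\infty}\pi_n.$$
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor: best}
For each $n\geq8$, the largest $c$ for which the statement \eqref{eq: TY} holds
is $\pi_n/2$. In particular, the best universal constant in
\cite[Theorem~1.1]{TY} is $1/9$.
\end{cor}

Section~2 collects notation and auxiliary lemmas. Theorems~\ref{th: blocks}
and~\ref{th: main} are proved in Section~3, and Theorem~\ref{th: half} and
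Corollary~\ref{cor: best} in Section~4.

\section{Preliminaries}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt norm, $\|\cdot\|_2$ for the Euclidean norm, and
$x_+:=\max(x,0)$. For a vector $b$, let $b_I$ be its restriction to $I$ and
$b(I):=\sum_{i\in I}b_i$. The submatrix of $M$ with rows $I$ and columns $J$ is
$M_{I,J}$. Up to the order of its rows and columns, the $k\times\ell$ top right
corner of $\sigma(M)$ is $M_{I,J}$ for a random $(k,\ell)$-pair. We put $p:=k/n$
and $q:=\ell/n$, so that $pq\leq\pi\leq2pq$. The letters $c,C$ stand for positive
universal constants which may change from line to line.

The first three lemmas are of a standard type.

\begin{lemma}\label{l: sign}
If $X$ is a bounded centered random variable which is not identically zero, then
$$\Prob\{X\geq0\}^3\geq\frac{(\E X^2)^6}{16(\E X^4)^2\,\E X_+^4}.
\quad\mbox{In particular,}\quad
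\Prob\{X\geq0\}\geq\frac{(\E X^2)^2}{3\,\E X^4}.$$
\end{lemma}
\begin{proof}
By H\"older's inequality, $(\E X^2)^3\leq(\E|X|)^2\,\E X^4$ and
$(\E X_+)^4\leq\E X_+^4\,\Prob\{X\geq0\}^3$. Now use $\E|X|=2\E X_+$.
\end{proof}

\begin{lemma}\label{l: linear}
Let $b\in\R^N$ have zero sum, let $I$ be a uniform $h$-subset of $[N]$, where
$N\geq2$, and put $r:=h/N$. Then
$\E\,b(I)^2=\frac{h(N-h)}{N(N-1)}\|b\|_2^2\leq r\|b\|_2^2$ for $h\geq1$, and
$$\E\,b(I)_+^4\leq6r^2\|b\|_2^4+12r\sum_i(b_i)_+^4,\qquad
\E\,b(I)^4\leq24r\|b\|_2^4.$$
If $1\leq h\leq N/2$, then $\Prob\{b(I)\geq0\}\geq r/300$, and this remains true
when $b$ has a positive sum.
\end{lemma}
\begin{proof}
The variance formula is classical. By Hoeffding's theorem
\cite[Theorem~4]{hoeffding}, the mean of a continuous convex function of a sample
sum can only increase if we sample with replacement. So we may bound
$\E(X_1+\dots+X_h)_+^4$ instead, where the $X_i$ are independent uniformly chosen
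coordinates of $b$. Taylor's formula gives
$$(s+x)_+^4\leq s_+^4+4s_+^3x+12s^2x^2+12x_+^4.$$
Adding one summand at a time, we get the bound
$6h^2(\E X_1^2)^2+12h\,\E(X_1)_+^4$, as required. Applying it to $b$ and $-b$
gives the two-sided estimate. For the last claim, subtract the average from the
coordinates of $b$ and use Lemma~\ref{l: sign} with
$\E\,b(I)^2\geq r\|b\|_2^2/2$.
\end{proof}

We call a matrix \emph{balanced} if its diagonal, its row sums and its column
sums all vanish. Within the space of matrices with zero diagonal, the orthogonal
complement of the balanced ones consists of the matrices with off-diagonal entries
$\beta_i+\gamma_j$. Hence, if $a$ has zero diagonal and zero total sum, then for
all $(k,\ell)$-pairs
\begin{equation}\label{eq: decomposition}
a(I,J)=b(I)+d(J)+w(I,J),
\end{equation}
where $b,d\in\R^n$ have zero sum and $w$ is balanced. Note also that for balanced
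$w$ and any $X\subset[n]$,
\begin{equation}\label{eq: complement}
w(X,X)=-w(X,X^c)=w(X^c,X^c).
\end{equation}

\begin{lemma}\label{l: variance}
Let $n\geq4$, let $b,d,w$ be as in \eqref{eq: decomposition}, and let $(I,J)$ be a
random $(k,\ell)$-pair. Then $w(I,J)$ is centered and uncorrelated with $b(I)$
and $d(J)$, and
\begin{equation}\label{eq: variance}
\E\,w(I,J)^2=\pi\Bigl(\frac{n-k-\ell}{n-2}\|w\|_{\HS}^2
+\frac{(k-1)(\ell-1)}{2(n-2)(n-3)}\|w+w^t\|_{\HS}^2\Bigr).
\end{equation}
If $k,\ell\leq n/100$, then $\Sigma^2/2\leq\E\,a(I,J)^2\leq2\Sigma^2$, where
$$\Sigma^2:=p\|b\|_2^2+q\|d\|_2^2+pq\|w\|_{\HS}^2.$$
\end{lemma}
\begin{proof}
Fix $i\neq j$. The entries of $w$ outside the rows and columns $i,j$ sum to
$w_{ij}+w_{ji}$. Therefore
$$\E\bigl(w(I,J)\,\big|\,i\in I,j\in J\bigr)
=\Bigl(1-\frac{k+\ell-2}{n-2}\Bigr)w_{ij}
+\frac{(k-1)(\ell-1)}{(n-2)(n-3)}(w_{ij}+w_{ji}).$$
Summing over $j$ or over $i$, we see that $w(I,J)$ is orthogonal to the indicators
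of $\{i\in I\}$ and $\{j\in J\}$. Multiplying by $\pi w_{ij}$ and summing over both
indices gives \eqref{eq: variance}. Finally,
$$\E\bigl(b(I)+d(J)\bigr)^2
=\frac{k(n-k)\|b\|_2^2+\ell(n-\ell)\|d\|_2^2-2k\ell\langle b,d\rangle}{n(n-1)},$$
and the last claim follows from $2|\langle b,d\rangle|\leq\|b\|_2^2+\|d\|_2^2$.
\end{proof}

The next lemma says that a random partition is almost independent of small samples
from its cells. It uses the spectrum of the Kneser graph \cite{lovasz} in the
following form: if $K_1,K_2$ are uniformly chosen disjoint $h$-subsets of $[N]$,
$N\geq2h$, and $\E g(K_1)=0$, then
\begin{equation}\label{eq: kneser}
|\E\,g(K_1)g(K_2)|\leq\frac h{N-h}\,\E\,g(K_1)^2.
\end{equation}

\begin{lemma}\label{l: mixing}
Let $r\geq2$ and $k,\ell\geq0$ be integers. Let $\Part$ be a uniform ordered
partition of an $N$-element set into cells of prescribed sizes, two of which
satisfy $|P_1|\geq rk$ and $|P_2|\geq r\ell$. Given $\Part$, let $I\subset P_1$
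and $J\subset P_2$ be independent uniform subsets of sizes $k$ and $\ell$. If an
event $A$ is determined by $(I,J)$ and an event $B$ by $\Part$, then
$$\Prob(A\cap B)\leq\Prob(A)\Prob(B)+\sqrt{2\Prob(A)\Prob(B)/r}.$$
\end{lemma}
\begin{proof}
We may assume $h:=k+\ell\geq1$. Let $g(I,J):=\mathbf 1_A-\Prob(A)$. Given $\Part$,
choose uniformly disjoint $k$-sets $I_1,\dots,I_r\subset P_1$ and disjoint
$\ell$-sets $J_1,\dots,J_r\subset P_2$, and put $g_s:=g(I_s,J_s)$.
Unconditionally, these sets are uniform among all disjoint sets of such sizes.
Given $I_1\cup J_1$ and $I_2\cup J_2$, the variables $g_1$ and $g_2$ are
independent. Applying \eqref{eq: kneser} to $\E(g\,|\,I\cup J)$ and using
$N\geq rh$, we get $\E g_1g_2\leq\E g^2/(r-1)$. By Jensen's inequality,
$$\E\bigl(\E(g\,|\,\Part)\bigr)^2\leq\E\Bigl(\frac1r\sum_{s\leq r}g_s\Bigr)^2
\leq\frac2r\,\E g^2\leq\frac2r\,\Prob(A).$$
It remains to apply the Cauchy--Schwarz inequality to
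$\E\bigl(\mathbf 1_B\,\E(g\,|\,\Part)\bigr)$.
\end{proof}

\section{Proof of Theorem~\ref{th: main}}

The proof of Theorem~\ref{th: blocks} has two steps. First, if
$\Prob\{a(I,J)\geq0\}\leq\pi$, then $a(I,J)\geq0$ on most of some \emph{star}
$\{u\in I,\ v\in J\}$. Second, negative pairs in the star force non-negative pairs
outside it. In the one-dimensional problem this outline appears in \cite{CSS}; see
also \cite{liu}. What makes it work here for blocks of linear size is a tiling of
the complement of $I\times J$ by seven large blocks, together with
Lemma~\ref{l: mixing}.

We start with a one-sided moment estimate.

\begin{lemma}\label{l: fourth}
Let $1\leq\ell\leq k\leq n/100$, let $w$ be balanced with $\|w\|_{\HS}\leq1$, and
put $\eta:=\max_{i,j}w_{ij}\in[0,1]$. For a random $(k,\ell)$-pair,
$$\E\,w(I,J)_+^4\leq Cpq\,(p+\eta^2)\qquad\mbox{and}\qquad
\E\,w(I,J)^4\leq Cpq.$$
\end{lemma}
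\begin{proof}
For $j\in[n]$ set $z_j:=\sum_{i\in I}w_{ij}$. Let $V:=\sum_jz_j^2$, let $\bar z$ be
the average of $z_j$ over $j\notin I$, and let $r:=\ell/(n-k)\leq2q$. Then
$w(I,J)=G+H$, where
$$G:=\ell\bar z=-r\,w(I,I),\qquad H:=\sum_{j\in J}(z_j-\bar z).$$
Given $I$, the set $J$ is uniform in $I^c$. We have
$(z_j-\bar z)_+^4\leq8(z_j)_+^4+8\bar z^4$ and $\ell\bar z^4\leq r^2V^2$, so
Lemma~\ref{l: linear} yields
$$\E(H_+^4\,|\,I)\leq102\,r^2V^2+96\,r\sum_j(z_j)_+^4.$$
Let $\nu_j$ be the Euclidean norm of the $j$-th column of $w$, so that
$\sum_j\nu_j^2\leq1$. Each column has zero sum, and the same lemma gives
$$\E z_j^4\leq24p\nu_j^4,\qquad
\E(z_j)_+^4\leq6p^2\nu_j^4+12p\eta^2\nu_j^2.$$
By the triangle inequality in $L_2$, the first bound implies $\E V^2\leq24p$.
Since $q\leq p$, we conclude that $\E H_+^4\leq Cpq(p+\eta^2)$. Applying this to
$-w$ as well, we get $\E H^4\leq Cpq$.

To estimate $G$, put $K:=I\cup J$ and $h:=k+\ell\leq2k$. Given $I$, the set $K^c$
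is a uniform $(n-h)$-subset of $I^c$. Hence, by \eqref{eq: complement},
$$\E\bigl(w(K,K)\,|\,I\bigr)=\gamma\,w(I,I),\qquad
\gamma:=\frac{(n-h)(n-h-1)}{(n-k)(n-k-1)}\geq\frac12.$$
Also $\E(w(I,J)\,|\,K)=\frac{k\ell}{h(h-1)}w(K,K)$. Conditional expectations are
contractions of $L_4$, so
$$\|G\|_{L_4}\leq\frac r\gamma\cdot\frac{h^2}{k\ell}\,\|w(I,J)\|_{L_4}
\leq16p\,\|G+H\|_{L_4}.$$
As $p\leq1/100$, this gives $\|G\|_{L_4}\leq20p\|H\|_{L_4}$. Thus
$\E G^4\leq Cp^5q$, and both claims follow.
\end{proof}

\begin{lemma}\label{l: star}
Let $1\leq\ell\leq k\leq n/100$, let $a$ have zero diagonal and zero total sum,
and put $f:=a(I,J)$ for a random $(k,\ell)$-pair.
\begin{enumerate}
\item[(a)] We have $\Prob\{f\geq0\}\geq cpq$.
\item[(b)] If $p\leq c$ and $\Prob\{f\geq0\}\leq\pi$, then there are $u\neq v$ with
$\Prob\{f<0\,|\,u\in I,v\in J\}\leq Cp$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $f$ is not identically zero. Decompose $f$ as in
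\eqref{eq: decomposition} and rescale so that $\Sigma^2=pq$. Then
$$\|b\|_2^2\leq q,\qquad\|d\|_2^2\leq p,\qquad\|w\|_{\HS}\leq1.$$
By Lemma~\ref{l: linear}, both $\E\,b(I)^4$ and $\E\,d(J)^4$ are at most $24p^2q$.
With $\eta:=\max_{i,j}w_{ij}$, Lemmas~\ref{l: variance} and~\ref{l: fourth} now give
$$\E f^2\geq pq/2,\qquad\E f^4\leq Cpq,\qquad\E f_+^4\leq Cpq(p+\eta^2).$$
So Lemma~\ref{l: sign} implies
$$\Prob\{f\geq0\}\geq c\,pq\,(p+\eta^2)^{-1/3}.$$
This proves (a). Under the assumptions of (b), it shows that $p+\eta^2$, and hence
$\eta$, is bounded below by a positive universal constant.

Choose $u\neq v$ with $w_{uv}=\eta$, and condition on $u\in I$, $v\in J$. The pair
$I_0:=I\setminus\{u\}$, $J_0:=J\setminus\{v\}$ is then a random
$(k-1,\ell-1)$-pair conditioned to avoid $u$ and $v$, which is an event of
probability at least $1/2$. We have
$$f-\eta=b_u+d_v+b(I_0)+d(J_0)+w(\{u\},J_0)+w(I_0,\{v\})+w(I_0,J_0).$$
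For an unconditioned $(k-1,\ell-1)$-pair, each of the seven terms has second moment
at most $Cp$, by Lemmas~\ref{l: linear} and~\ref{l: variance} (terms involving an
empty set vanish). The conditioning at most doubles these moments. Thus
$\E((f-\eta)^2\,|\,u\in I,v\in J)\leq Cp$, and Chebyshev's inequality gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: blocks}]
By transposing, we may assume $\ell\leq k$. Taking $C_{\ref{th: main}}$ large makes
$p$ as small as we need. A star has probability $\pi$, so it suffices to prove
that if $\Prob\{a(I,J)\geq0\}\leq\pi$, then $\{a(I,J)\geq0\}$ is a star.
Subtracting a non-negative constant from the off-diagonal entries can only shrink
this event, so we may also assume that the total sum of $a$ is zero.

Take $u,v$ from Lemma~\ref{l: star}(b), let $\mathcal S:=\{u\in I,\ v\in J\}$, and
set
$$\alpha:=\Prob\{a(I,J)<0\,|\,\mathcal S\},\qquad
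\delta:=\pi^{-1}\,\Prob\{a(I,J)\geq0\mbox{ and }\mathcal S^c\}.$$
Then $\Prob\{a(I,J)\geq0\}=\pi(1-\alpha+\delta)$, whence
\begin{equation}\label{eq: alpha}
\delta\leq\alpha\leq Cp.
\end{equation}
We have to show that $\alpha=0$.

\emph{The tiling.} From now on, let $(I,J)$ be uniform on the star. Split the
remaining indices uniformly at random into four sets $X_1,X_2,Y_1,Y_2$ of
prescribed sizes, each at least $n/5$. Put $X:=I\cup X_1\cup X_2$ and
$Y:=J\cup Y_1\cup Y_2$. The seven blocks
\begin{gather*}
X\times X,\qquad Y\times Y,\qquad Y\times X,\\
(I\cup X_1)\times Y_1,\quad(I\cup X_2)\times Y_2,\quad
X_1\times(J\cup Y_2),\quad X_2\times(J\cup Y_1)
\end{gather*}
partition $[n]^2\setminus(I\times J)$; the last four partition
$(X\times Y)\setminus(I\times J)$. Denote them by $R_t\times R_t'$, $t\leq7$, and
define
$$A:=\{a(I,J)<0\},\qquad B_t:=\{a(R_t,R_t')\geq0\},\qquad\beta_t:=\Prob(B_t).$$
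Here $\Prob(A)=\alpha$. Since the total sum is zero, $A\subset\bigcup_tB_t$.

For each $t$, the sets $R_t$ and $R_t'$ are equal or disjoint. They generate an
ordered partition $\Part_t$ of $[n]$ into two or three cells, each of size at least
$n/5$. In all seven cases $I$ lies in one cell and $J$ in another. By symmetry,
$\Part_t$ is a uniform partition with these cell sizes, conditioned on $u$ and $v$
lying in two specified cells. The conditioning event has probability at least
$1/25$.

\emph{A bound for $\beta_t$.} Given $\Part_t$, choose $(I',J')$ uniformly among the
$(k,\ell)$-pairs with $I'\subset R_t$ and $J'\subset R_t'$. We claim that on $B_t$,
$$\Prob\{a(I',J')\geq0\,|\,\Part_t\}\geq cpq.$$
If $R_t=R_t'$, subtract the average from the off-diagonal entries of $a_{R_t,R_t}$
and apply Lemma~\ref{l: star}(a) on the ground set $R_t$. If $R_t$ and $R_t'$ are
disjoint, then $I'$ and $J'$ are conditionally independent. By
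Lemma~\ref{l: linear}, we have $a(I',R_t')\geq0$ with probability at least $p/300$,
and for each such $I'$ we have $a(I',J')\geq0$ with probability at least $q/300$.
This proves the claim.

The pair $(I',J')$ never belongs to the star, because
$(u,v)\notin R_t\times R_t'$. Without the conditioning on the positions of $u$ and
$v$ it would be a uniform $(k,\ell)$-pair, so its law is at most $25$ times the
uniform one. Hence $cpq\,\beta_t\leq25\pi\delta$, and \eqref{eq: alpha} gives
\begin{equation}\label{eq: beta}
\beta_t\leq C\alpha.
\end{equation}

\emph{Conclusion.} Given $\Part_t$, the sets $I\setminus\{u\}$ and
$J\setminus\{v\}$ are independent uniform subsets of their cells with $u$ and $v$
removed. So Lemma~\ref{l: mixing} applies on $[n]\setminus\{u,v\}$, with sizes
$k-1,\ell-1$ and with $r:=\lfloor n/(5k)\rfloor\geq1/(10p)$. Together with
\eqref{eq: alpha} and \eqref{eq: beta}, it yields
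$$\alpha\leq\sum_{t=1}^7\Prob(A\cap B_t)
\leq\sum_{t=1}^7\bigl(\alpha\beta_t+\sqrt{20p\,\alpha\beta_t}\bigr)
\leq C\sqrt p\;\alpha.$$
For small $p$ this forces $\alpha=0$, and then $\delta=0$.
\end{proof}

The following lemma passes from sums to norms without any loss. Testing a norm
against a norming functional is the usual starting point for tail decoupling
\cite{PMS}. The correction term below accounts for the lengths of the restricted
test vectors.

\begin{lemma}\label{l: transfer}
Let $k+\ell\leq n$. Suppose that $\Prob\{a(I,J)\geq0\}\geq\rho$ for every
$n\times n$ matrix $a$ with zero diagonal and zero total sum, where $(I,J)$ is a
random $(k,\ell)$-pair. Then every non-random $M$ with zero diagonal satisfies
$$\Prob\{\|M_{I,J}\|\geq\theta\|M\|\}\geq\rho.$$
\end{lemma}
\begin{proof}
Assume $M\neq0$. Take unit vectors $x,y$ without zero coordinates such that
$\lambda:=y^tMx>0$, and define
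$$a_{ij}:=y_iM_{ij}x_j-\lambda\,\frac{y_i^2+x_j^2}{2(n-1)}\quad(i\neq j),\qquad
a_{ii}:=0.$$
The total sum of $a$ is zero. If $a(I,J)\geq0$, then
$$\|M_{I,J}\|\,\|y_I\|_2\|x_J\|_2\geq y_I^tM_{I,J}x_J
\geq\lambda\,\frac{\ell\|y_I\|_2^2+k\|x_J\|_2^2}{2(n-1)}
\geq\lambda\theta\,\|y_I\|_2\|x_J\|_2.$$
Thus $\Prob\{\|M_{I,J}\|\geq\theta\lambda\}\geq\rho$. We can let $\lambda$ tend to
$\|M\|$, and the claim follows because $\|M_{I,J}\|$ takes finitely many values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
As in \cite{TY}, we condition on $M$. Theorem~\ref{th: blocks} and
Lemma~\ref{l: transfer} give
$$\Prob\{\|T\|\geq\theta\|M\|\mbox{ and }\Event\;|\;M\}\geq\pi-\varepsilon.$$
Integrating over $\{\|M\|\geq\tau\}$ proves the inequality. Optimality follows from
the two examples in the introduction, with $\tau=\|M\|$. In the first one, let
$\Event^c$ be a part of $\{T\neq0\}$ of probability $\varepsilon$, on an atomless
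probability space.
\end{proof}

\section{The half-size corner}

In this section $m=\lfloor n/2\rfloor$, and $(I,J)$ is a random $(m,m)$-pair. To
pass to smaller corners we use the following lemma, whose proof is an application
of Katona's circle method \cite{katona}.

\begin{lemma}\label{l: circle}
Let $B$ be a matrix with $N$ rows, and let $B'$ consist of $h$ of its rows chosen
uniformly at random, $1\leq h\leq N$. Then
$\Prob\{\|B'\|^2\geq\frac h{2N}\|B\|^2\}\geq h/N$.
\end{lemma}
\begin{proof}
Place the rows on a circle. Call an arc of $h$ consecutive rows \emph{light} if the
corresponding submatrix has squared norm less than $\frac h{2N}\|B\|^2$. Suppose
that fewer than $h$ of the $N$ arcs are not light. Since each row lies in $h$ arcs,
the light arcs cover the circle. A minimal subcover contains each row at most
twice, so it has at most $2N/h$ arcs. But $\|B\|^2$ is at most the sum of their
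squared norms, which is less than $\|B\|^2$. Hence at least $h$ arcs are not light,
and it remains to average over all circular orders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: half}(i)]
Let $\|M\|=1$. If some entry has absolute value at least $\pi_n$, the first claim
holds, since the corner contains this entry with probability $\pi_n$. Assume that
there is no such entry. Take unit vectors $x,y$ with $y^tMx=1$, and put
$$a_{ij}:=y_iM_{ij}x_j+y_jM_{ji}x_i,\qquad
Z:=a(I,J)=y_I^tM_{I,J}x_J+y_J^tM_{J,I}x_I.$$
Then $\E Z=2\pi_n$ and $\|a\|_{\HS}\leq2\pi_n$. The Cauchy--Schwarz inequality gives
$Z\leq\max(\|M_{I,J}\|,\|M_{J,I}\|)$. These two norms have the same law, so it is
enough to prove that $\Prob\{Z\geq\pi_n\}\geq2\pi_n$.

As $a$ is symmetric, it has an orthogonal decomposition
$a_{ij}=a_0+(b_i+b_j)+w_{ij}$ ($i\neq j$), where $a_0$ is a constant, $b$ has zero
sum, and $w$ is symmetric and balanced. Thus
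$$Z-\E Z=m\,b(I\cup J)+w(I,J),\qquad
2(n-2)\|b\|_2^2+\|w\|_{\HS}^2\leq4\pi_n^2.$$
By \eqref{eq: variance}, we have $\E\,w(I,J)^2=\kappa\|w\|_{\HS}^2$, where
\begin{equation}\label{eq: kappa}
\kappa=\frac{n(n-2)}{8(n-1)(n-3)}\quad(n\mbox{ even}),\qquad
\kappa=\frac{(n-1)^2}{8n(n-2)}\quad(n\mbox{ odd}).
\end{equation}
The term $m\,b(I\cup J)$ vanishes for even $n$. For odd $n$ its variance is
$m^2\|b\|_2^2/n=\kappa\cdot2(n-2)\|b\|_2^2$. In both cases
$\operatorname{Var}Z\leq4\kappa\pi_n^2$, and Cantelli's inequality gives
$$\Prob\{Z\geq\pi_n\}\geq\frac1{1+4\kappa}.$$
For odd $n$, this is at least $1/2\geq2\pi_n$. For even $n$, it is at least
$2\pi_n=\frac n{2(n-1)}$ exactly when $n^2\leq2(n-1)(n-3)$, which holds for
$n\geq8$.

For the second claim, apply Lemma~\ref{l: circle} to the rows and then to the
columns of $M_{I,J}$. This produces a random $(k,\ell)$-pair. With probability at
least $\pi_nk\ell/m^2=\pi$, its submatrix has norm at least
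$\pi_n\frac{\sqrt{k\ell}}{2m}=\frac m{2n}\theta\geq\frac29\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: half}(ii)]
Let $n$ be even, so that $J=I^c$. By Lemma~\ref{l: transfer}, it suffices to show
that $\Prob\{f\geq0\}\geq c$ for $f:=a(I,I^c)$, whenever $a$ has zero diagonal and
zero total sum. By \eqref{eq: decomposition} and \eqref{eq: complement}, we can
write $f=b(I)-w(I,I)$, where $b$ has zero sum and $w$ is balanced. Replacing $w$ by
its symmetric part does not change $f$. After this replacement,
Lemmas~\ref{l: linear} and~\ref{l: variance} and \eqref{eq: kappa} give
$$\E f^2\geq c\bigl(\|b\|_2^2+\|w\|_{\HS}^2\bigr),\qquad
\E\,b(I)^4\leq12\|b\|_2^4.$$
We claim that $\E\,w(I,I)^4\leq C\|w\|_{\HS}^4$. This is clear for $n<100$.
Otherwise, let $h:=\lfloor n/100\rfloor$, and choose a uniform $(h,h)$-pair
$(I',J')$ inside $I$. Unconditionally it is a random $(h,h)$-pair, and
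$$\E\bigl(w(I',J')\,|\,I\bigr)=\frac{h^2}{m(m-1)}\,w(I,I).$$
The coefficient is at least $10^{-4}$, so the claim follows from Jensen's
inequality and Lemma~\ref{l: fourth}. Now either $f\equiv0$, or
Lemma~\ref{l: sign} gives $\Prob\{f\geq0\}\geq c$.

Next let $n$ be odd and $\|M\|=1$. Take unit vectors with $Mx=y$ and $M^ty=x$. Let
$z$ be the index outside $K:=I\cup J$, and put $t:=(x_z^2+y_z^2)/2$. Since
$\E t=1/n$, Markov's inequality shows that $t\leq2/(n+2)$ with probability at least
$1/3$. Because $M_{zz}=0$, we have $y_K^tM_{K,K}x_K=1-2t$, while
$\|x_K\|_2\|y_K\|_2\leq1-t$. So on this event
$$\|M_{K,K}\|\geq\frac{1-2t}{1-t}\geq\frac{n-2}n.$$
Conditionally on $z$, apply the even case to $M_{K,K}$. Its threshold is $m/(n-2)$,
and the result follows.
\end{proof}

The last part rests on the fact that the sum of six independent random signs has
absolute value greater than $2$ with probability $7/32$. Yuan \cite{yuan} used this
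example to disprove a conjecture on Rademacher quadratic forms.

\begin{proof}[Proof of Theorem~\ref{th: half}(iii)]
Put $N:=n-6$, and call the last six indices \emph{special}. For $i\neq j$, let the
$(i,j)$ entry of $M_n$ be $95/N$, $10/\sqrt N$ or $-4$, according as none, one or
both of $i,j$ are special. Compress $M_n$ to the span of the normalized indicators
of the ordinary and of the special indices. As $n\to\infty$, the result tends to
$$\begin{pmatrix}95&10\sqrt6\\10\sqrt6&-20\end{pmatrix},$$
which has the eigenvalue $100$. Hence $\liminf\|M_n\|\geq100$.

Suppose that $I$ contains $s$ special indices and $J$ contains the other $6-s$. The
corner is constant on each of four blocks, so its norm equals that of a $2\times2$
matrix, and $2\|T_{m,m}\|$ tends to the norm of
$$B_s:=\begin{pmatrix}95&10\sqrt{2(6-s)}\\10\sqrt{2s}&-8\sqrt{s(6-s)}\end{pmatrix}.$$
With $\mu:=s(6-s)\leq9$, we have $\|B_s\|_{\HS}^2=10225+64\mu<2\cdot10^4$ and
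$(\det B_s)^2=921600\mu$. Therefore
$$\det\bigl(10^4\,\mathrm{Id}-B_s^tB_s\bigr)=281600\mu-2250000,$$
which is positive for $\mu\geq8$. It follows that $\|B_s\|<100$ for
$s\in\{2,3,4\}$. The total probability of these three cases tends to
$(15+20+15)/64=25/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: best}]
Let $c\leq\pi_n/2$ and $\Prob(\Event\,|\,M)\geq1-c$. By Theorem~\ref{th: half}(i),
$$\Prob\{\|T\|\geq c\|M\|\mbox{ and }\Event\;|\;M\}\geq\pi_n-c\geq c,$$
and \eqref{eq: TY} follows by integration. Conversely, let $c>\pi_n/2$. Take $M$
with a single non-zero entry, $\tau:=\|M\|$ and
$\Event^c:=\{T\neq0,\ \sigma(1)<\sigma(2)\}$. Then $\Prob(\Event^c)=\pi_n/2$, and
the right-hand side of \eqref{eq: TY} equals $\pi_n/(2c)<1$, while the left-hand
side equals $1$. Finally, $\pi_n>1/4$ for even $n$ and $\pi_n=\frac{n-1}{4n}$ for
odd $n$. So the minimum of $\pi_n/2$ over $n\geq8$ is $\pi_9/2=1/9$.
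\end{proof}

\end{document}
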